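# Storage versus Matrix-Vector Products in Planar Conjugate Gradient and Other Deterministic Krylov Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar conjugate gradient (CG) methods cross the zero pivots of an indefinite Newton equation, but they store more vectors than the CG. We determine what this storage is worth. We consider deterministic methods, in exact arithmetic and with free scalar work, which keep $m$ vectors (the gradient included) and act on them by inner products, linear combinations, and Hessian-vector products. Let $k$ be the index of the first CG iterate that passes the truncation test. We find the least $\rho$ such that this iterate can always be returned within $\rho k+O(1)$ products. For $m=3$, it is $2$, even for positive-definite matrices. For indefinite matrices, it is $3/2$ when $m=4$ and $1$ when $m\ge5$. The constants $2$ and $3/2$ remain optimal if any vector passing the test is accepted and $k$ is replaced by the MINRES count. Moreover, a zero pivot can be crossed in four vectors with four products, which is optimal if a CG step is charged one product.

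**Key Words.** Truncated Newton methods, planar conjugate gradient method, indefinite linear systems, storage, lower bounds.

## 1. Introduction

This paper concerns the storage needed by the inner iteration of a truncated Newton method. Given a symmetric nonsingular Hessian $H\in\mathbb R^{n\times n}$ and a gradient $g\neq0$, this iteration works on the Newton equation

$$Hd+g=0\tag{1}$$

until it finds a vector that passes the truncation test

$$\|Hd+g\|\le\eta\|g\|,\qquad 0<\eta<1.\tag{2}$$

If $H$ is positive definite, the CG (Ref. 1) does so with four vectors and one matrix-vector product per step. If $H$ is indefinite, a pivot $p^THp$ may vanish. Planar methods (Refs. 2–5) then take a two-dimensional step. Fasano compares their costs in Table 2 of Ref. 5. Each planar step listed there takes two products and six or seven vectors; his Algorithm FLR takes seven.

We ask how far that table can be improved. Five vectors are easily seen to suffice, as they do for SYMMLQ (Ref. 6). The issue is whether some method can match the CG in both storage and products on indefinite systems and, if not, how much it must lose. Table 1 gives the answer for the methods of Definition 2.1, that is, deterministic Krylov methods in exact arithmetic with free scalar work.

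Table 1. Least $\rho$ such that $\rho k+O(1)$ products always suffice to return the first CG iterate satisfying (2), where $k$ is its index.

| Stored vectors | $H$ positive definite | $H$ indefinite |
|---|---|---|
| 2 | no finite $\rho$ | no finite $\rho$ |
| 3 | 2 | 2 |
| 4 | 1 | 3/2 |
| 5 or more | 1 | 1 |

Thus, in this model, the storage of the CG cannot be reduced without doubling its worst-case cost. Indefiniteness costs either one more vector or one half more products.

The earlier lower bounds address other resources. Faber and Manteuffel (Ref. 7) characterize the matrices that admit short optimal recurrences, and their condition does not separate definite from indefinite symmetric matrices. The bounds on products in Refs. 8–9 allow unlimited storage. The memory bounds of Ref. 10 concern nonsmooth convex functions, and Ref. 11 bounds the data movement for the fixed computational graph of the CG. We know of no earlier proof of the lower bounds $2$ and $3/2$ in Table 1.

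Several of our tools are borrowed. Halving the speed to save storage is the familiar two-pass device (Ref. 12). Using an occupied register as workspace goes back to Ben-Or and Cleve (Ref. 13). Building the matrix during the run is standard in information-based complexity (Ref. 8), and polynomial relations of least degree belong to the theory of minimal bases (Ref. 14).

Throughout, $\eta$ is fixed, $b=-g$, $\|b\|=1$, and $K_i=\operatorname{span}\{b,\dots,H^{i-1}b\}$. We denote by $\mathcal P_i$ the real polynomials in $t$ of degree at most $i$, with $\mathcal P_{-1}=\{0\}$. A polynomial $y$ represents the vector $y(H)b$, and $\langle y,z\rangle$ is the inner product of the represented vectors. The moments are $h_i=b^TH^ib$. The degree of a row of polynomials is the largest degree of its entries; in inequalities, we put $\deg0=0$.

Section 2 defines the model and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 extends them to arbitrary solutions of (2). Section 5 discusses the scope of the results.

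## 2. Methods with Few Vectors

**Definition 2.1.** An *$m$-vector method* is a deterministic procedure with $m$ registers in $\mathbb R^n$, which initially hold $b,0,\dots,0$. It knows $n$ and $\eta$, and it may store and process scalars without restriction. Its operations on the registers are the following:

- (i) read the inner product of two registers;
- (ii) replace the registers by linear combinations of their contents;
- (iii) overwrite one register with $H$ times another.

It returns the content of a register. Only the products (iii) are charged.

The CG is a four-vector method in this sense, in agreement with the count in Ref. 5.

A *CG iterate of index $i$* is a vector $d\in K_i$ with $b-Hd\perp K_i$. These iterates are generated by the following recurrences (Refs. 1–2), which correspond to Algorithm FLR when only zero pivots trigger planar steps. At index $\nu$, we have $d\in\mathcal P_{\nu-1}$, $r=1-td$, and $p$, with

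$$\deg r=\nu,\qquad p-r\in\mathcal P_{\nu-1},\qquad r\perp\mathcal P_{\nu-1},\qquad tp\perp\mathcal P_{\nu-1}.\tag{3}$$

Initially, $\nu=0$, $d=0$, and $r=p=1$. Let $\|r\|>0$ and $v=\langle p,tp\rangle$. If $v\ne0$, a *CG step* leads to index $\nu+1$:

$$d^+=d+\alpha p,\qquad r^+=r-\alpha tp,\qquad \alpha=\|r\|^2/v.\tag{4a}$$

If $v=0$, a *planar step* leads to index $\nu+2$:

$$d^+=d+(\gamma+\delta t)p,\quad r^+=r-(\gamma+\delta t)tp,\quad \delta=\frac{\|r\|^2}{\|tp\|^2},\quad \gamma=-\delta\frac{\langle tp,t^2p\rangle}{\|tp\|^2}.\tag{4b}$$

In both cases,

$$p^+=r^++\beta p,\qquad \beta=\|r^+\|^2/\|r\|^2.\tag{4c}$$

It is classical that a CG step preserves (3). If $v=0$, then $tp\perp\mathcal P_\nu$ and $t^2p\perp\mathcal P_{\nu-1}$. The values of $\delta$ and $\gamma$ make $r^+$ orthogonal to $p$ and $tp$, and that of $\beta$ makes $tp^+$ orthogonal to $tp$. Hence (3) is preserved again. No iterate of index $\nu+1$ exists in this case, since $\langle1-ty,p\rangle=\|r\|^2$ for all $y\in\mathcal P_\nu$.

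In the basis made of the directions $p$ and, for planar steps, $tp$, the form $\langle y,tz\rangle$ is block diagonal with nonsingular blocks. Therefore the iterates are unique.

Let $k$ be the index of the first iterate satisfying (2), and let $k_B$ be the number of planar steps leading to it. A method *solves* the system if it returns this iterate. The index $k$ is not known to the method in advance.

**Theorem 2.1.** Every nonsingular symmetric system can be solved with $k$ products in five vectors, and with $k+2k_B$ products in four vectors. Both methods store $O(1)$ scalars.

**Proof.** For five vectors, apply (4) with the registers $d,r,p,Hp,H^2p$.

For four vectors, use $d,r,p$ and a buffer $z$, and keep the scalar $\chi=d^THd$. A CG step adds $\alpha\|r\|^2$ to $\chi$. A planar step is carried out as in Table 2 and is followed by (4c).

Table 2. A planar step in four vectors. The first product is the one that reveals $v=0$.

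| Product | Updates, in order |
|---|---|
| $z\leftarrow Hp$ | $s=z^Tz$, $\ \delta=r^Tr/s$, $\ d\leftarrow d+2\delta z$ |
| $z\leftarrow Hd$ | $\gamma=(\chi-d^Tz)/(4\delta s)$, $\ r\leftarrow r-z$ |
| $z\leftarrow Hp$ | $d\leftarrow d-\delta z+\gamma p$, $\ r\leftarrow r-2\gamma z$ |
| $z\leftarrow Hd$ | $\chi\leftarrow d^Tz$, $\ r\leftarrow r+z$ |

Let $q=Hp$, and let $d$ be the iterate before the step. Since $tp\perp\mathcal P_\nu$, we have $q^THd=0$. The inner product in the second row is thus $\chi+4\delta^2q^THq$, which gives the value of $\gamma$ in (4b). The final iterate is $d+\delta q+\gamma p$, and the total change in $r$ is

$$-H(d+2\delta q)-2\gamma q+H(d+\delta q+\gamma p)=-\gamma q-\delta Hq.\qquad\square$$

If zero pivots are frequent, $k+2k_B$ can reach $2k$. A different four-vector method then does better.

**Theorem 2.2.** Every nonsingular symmetric system can be solved with $2k-1$ products in three vectors, and with $k+\lfloor k/2\rfloor$ products in four vectors.

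**Proof.** The moments $h_0,\dots,h_{2k}$ determine $k$ and the required polynomial $d\in\mathcal P_{k-1}$. Both methods keep $b$ in one register. With two further registers, we generate the powers $H^ib$ and read these moments in $k$ products. Horner's rule then yields $d$ in $k-1$ products.

With three further registers, we run instead the Lanczos recurrence

$$\pi_{i+1}=(t-a_i)\pi_i-a_i'\pi_{i-1},\qquad \pi_0=1,\quad\pi_{-1}=0,$$

where $a_i'>0$ for $1\le i<k$. After $k$ products, the moments are known and the registers hold $1,\pi_{k-1},\pi_k$.

Call a pair of polynomials $(U,W)$ *normal of degree* $0$ if $U$ is a nonzero constant and $W=0$. Call it normal of degree $i\ge1$ if $\deg U=i$, $W\neq0$, and $(W,U\bmod W)$ is normal of degree $i-1$. Normality is an open condition in $\mathcal P_i\times\mathcal P_{i-1}$, and it is unaffected by scaling $U$ or $W$ by a nonzero constant.

Suppose that the registers hold $1,y,y'$ and that

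$$d=Uy+Wy'+Z,\qquad (U,W)\text{ normal of degree }i,\qquad Z\in\mathcal P_i.\tag{5}$$

We claim that $i$ products suffice to form $d$. This is clear for $i=0$. For $i\ge1$, choose a constant $c$ with $Z-cU\in\mathcal P_{i-1}$, put $\hat y=y+c$, and divide $U=LW+R$, where $\deg L=1$. Then

$$d=W(L\hat y+y')+R\hat y+(Z-cU),$$

so one product reduces (5) to degree $i-1$.

Next, for $0\le i<k$, we have $\pi_{k-1-i}=U_i\pi_{k-1}+W_i\pi_k$ with $(U_i,W_i)$ normal of degree $i$. Indeed, the recurrence gives

$$U\pi_{j-1}+W\pi_j=[W+(t-a_j)U/a_j']\pi_j-(U/a'_j)\pi_{j+1},$$

which turns a normal pair into a normal pair of the next degree.

Finally, write $d=\sum_i c_i\pi_{k-1-i}$ and $l=\lfloor k/2\rfloor$. For large $\lambda$, the pair

$$(U,W)=\lambda(U_l,W_l)+\sum_{i<l}c_i(U_i,W_i)$$

is normal of degree $l$. Moreover, $d-U\pi_{k-1}-W\pi_k\in\mathcal P_{k-1-l}\subseteq\mathcal P_l$. Thus (5) holds with $i=l$. $\square$

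## 3. Lower Bounds

Since the test (2) may be passed at any step, a fast method must always be able to express $1,p,r$ through its registers with coefficients of low degree. We choose the steps so that the products which enlarge the Krylov space never lower this degree for the next direction. The method can escape the resulting delay only if its registers satisfy a polynomial relation of low degree, and a determinant argument excludes that possibility.

### 3.1. Building the System during the Run

We follow the registers as formal polynomials. The *level* of a run is the largest degree that has appeared in a register. A product is *raising* if it increases the level, and *idle* otherwise. At level $\nu$, everything the method has read depends only on $h_0,\dots,h_{2\nu}$. We may therefore choose $h_{2\nu+1},h_{2\nu+2}$ when the raising product at level $\nu$ is requested.

**Lemma 3.1.** At index $\nu$, the moments $h_{2\nu+1},h_{2\nu+2}$ can be chosen to produce a CG step with any $\alpha,\beta>0$, or to start a planar step with $\delta=1$. In the latter case, the next two moments can be chosen to produce any $\gamma\in\mathbb R$ and $\beta>0$.

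Any sequence of such steps, ending at index $K$, is realized by an indefinite nonsingular system of any order $n\ge K+3$, in which distinct elements of $\mathcal P_K$ represent distinct vectors. If all the steps are CG steps, a positive-definite system can be used instead.

**Proof.** For $y$ of degree $i$, the numbers $\|y\|^2$ and $\langle y,ty\rangle$ are nonconstant affine functions of $h_{2i}$ and $h_{2i+1}$, respectively. So we can prescribe in turn $v$ and $\|r^+\|^2>0$ for a CG step. For a planar step, we can prescribe in turn $v=0$, $\|tp\|^2>0$, $\langle tp,t^2p\rangle$, and $\|r^+\|^2>0$. The residuals and the planar polynomials $tp$ form an orthogonal basis of $\mathcal P_K$, so the moments define an inner product there.

Choose $h_{2K+1}$ so that the last pivot is $v=\|r\|^2$. Let $H_0$ represent the form $\langle y,tz\rangle$ in an orthonormal basis of $\mathcal P_K$, and let $b$ represent $1$. Then $H_0^ib$ represents $t^i$ for $i\le K$. By the block diagonal form, $H_0$ is nonsingular, and it is positive definite if there is no planar step. Append the diagonal block $\operatorname{diag}(-1,1,\dots,1)$ or the identity. $\square$

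Each argument below uses indices up to a bound that depends only on the constants in the assumed cost estimate. We fix $n$ beforehand, large enough for Lemma 3.1.

The *state* at a product is the column $V$ of the $m-1$ polynomials that are not overwritten. Its first entry $f$ is the one multiplied by $t$. Consecutive states satisfy

$$V'=AV,\tag{6}$$

where the first column of $A$ has degree at most one and the other columns are constant. For rows $\xi$ of polynomials, define

$$\mathcal L_a(V)=\{\xi V:\deg\xi\le a\},\qquad N_V(y)=\min\{\deg\xi:\xi V=y\}.$$

Each $\mathcal L_a(V)$ is a finite-dimensional vector space. By (6), if at most $a$ products remain, the current one included, then the output lies in $\mathcal L_a(V)$.

Put $\beta_0=1/(1-\eta^2)>1$.

**Lemma 3.2.** Suppose that a method solves all indefinite nonsingular systems within $\rho k+\omega k_B+C$ products, where $\rho,\omega\ge0$. Prescribe steps up to index $\nu$ as in Lemma 3.1, with $\beta\ge\beta_0$, and let $\nu_B$ of them be planar. Then the run has a raising product at level $\nu$. If $V$ is its state and $w$ is the number of earlier idle products, then

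$$w+\max\{N_V(1),N_V(p),N_V(r)\}\le(\rho-1)\nu+\omega\nu_B+C_1,\tag{7}$$

where $C_1=2\rho+C+1$. If $\nu_B=0$, the same holds for a method that solves the positive-definite systems.

**Proof.** No iterate has passed (2) so far. Consider four continuations. Take either zero or one CG step with $\alpha=1$, $\beta=\beta_0$. Then take a CG step with $\alpha\in\{1,2\}$ and $\beta$ so small that (2) holds. Append further CG steps up to an index exceeding the allowed number of products, and apply Lemma 3.1.

As polynomials, the outputs must be $d+\alpha p$ and $d^++\alpha p^+$, where $p^+=r-tp+\beta_0p$. They depend on $\alpha$, so the method cannot halt at a level at most $\nu$. The four runs coincide up to the state $V$, which is preceded by $\nu+w$ products. Hence the outputs lie in $\mathcal L_a(V)$, with

$$a=\rho(\nu+2)+\omega\nu_B+C-\nu-w.$$

Taking differences gives $d,p,p^+\in\mathcal L_a(V)$. Therefore $r=p^++tp-\beta_0p$ and $1=r+td$ lie in $\mathcal L_{a+1}(V)$. $\square$

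Inequality (7) excludes $\rho<1$ for every $m$. It also excludes every finite $\rho$ for $m=2$, since $1$ is not a multiple of a polynomial of degree $\nu\ge1$. From now on, $m\in\{3,4\}$.

### 3.2. Relations among the Registers

A *relation* of $V$ is a nonzero row $\sigma$ with $\sigma V=0$. Let $\mu(V)$ be the least degree of a relation. A polynomial has at most one representation $\xi V$ with $\deg\xi<\mu(V)$. Consequently, for $y\neq0$,

$$N_V(y)+i<\mu(V)\quad\Longrightarrow\quad N_V(t^iy)=N_V(y)+i.\tag{8}$$

**Lemma 3.3.** Let $V'=AV$ be consecutive states.

- (i) We have $N_V(y)\le N_{V'}(y)+1$. If the product at $V$ is raising at level $\nu$, then $N_V(y)\le N_{V'}(y)$, unless $\deg y=N_{V'}(y)+\nu+1$.
- (ii) We have $\mu(V')\le\mu(V)+1$. If $\det A\equiv0$, then $\mu(V')\le1$.
- (iii) If $\det A\not\equiv0$ and $\sigma$ is a relation of $V'$, then $\sigma A$ is a relation of $V$. Its degree is at most $\deg\sigma+1$, and at most $\deg\sigma$ if the product is raising.

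**Proof.** For every row $\xi$, we have $\deg(\xi A)\le\deg\xi+1$, and only the first entry of $\xi A$ can attain this bound. At a raising product, $\deg f=\nu$ and the other entries of $V$ have degree at most $\nu$. Attaining the bound then forces $\deg(\xi V')=\deg\xi+\nu+1$. This proves (i) and (iii).

All the minors of $A$ have degree at most one. If $\det A\equiv0$, Cramer's rule gives a left null vector of $A$ of degree at most one, which is a relation of $V'$. Otherwise, $\sigma\operatorname{adj}A$ is a relation of $V'$ whenever $\sigma$ is a relation of $V$. $\square$

**Lemma 3.4.** Let $p,r$ belong to index $\nu$ of a sequence as in Lemma 3.1. If $u_0+u_1p+u_2r=0$, with polynomials $u_i$ not all zero, then

$$\deg u_0+\max\{\deg u_1,\deg u_2\}\ge\nu-2.$$

**Proof.** If the inequality fails, (3) gives

$$\|tu_0\|^2=-\langle tp,tu_0u_1\rangle-\langle r,t^2u_0u_2\rangle=0,$$

so $u_0=0$. Each step (4) acts on $(r,p)$ by a polynomial matrix with determinant $\beta\ne0$. Hence $p$ and $r$ are coprime. Both have degree $\nu$, so $u_1p+u_2r=0$ forces $u_1=u_2=0$, a contradiction. $\square$

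### 3.3. Choosing the Steps

We begin with $D$ CG steps having $\alpha=1$ and $\beta=\beta_0$, where $D$ will be large. The subsequent steps are numbered $j=0,1,\dots$. Step $j$ starts at index $\nu_j$, with direction $p_j$ and residual $r_j$; thus $\nu_0=D$.

Let $V_j$ be the state at the raising product at level $\nu_j$, and let $w_j$ count the earlier idle products. Write

$$N_j=N_{V_j},\qquad \mu_j=\mu(V_j),\qquad c_j=\max\{N_j(1),N_j(p_j),N_j(r_j)\}.$$

**Rule.** If $N_j(p_j)=N_j(r_j)=0$, step $j$ is a planar step with $\delta=1$. Otherwise, it is a CG step.

The pair $(\alpha,\beta)$ of a CG step is chosen at $V_j$. The pair $(\gamma,\beta)$ of a planar step is chosen at the next raising product. That product exists by Lemma 3.2, and the run up to it does not depend on the pair.

Let $F$ be the countable field generated by the coefficients of $p_j,r_j$, and all the states up to the moment of the choice. We choose the pair positive, with $\beta\ge\beta_0$, so that $1$ and its two entries are linearly independent over $F$. A space spanned by elements of $F[t]$ is defined by linear equations over $F$. Therefore:

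**(G)** If such a space contains $p_{j+1}$, then it contains $p_j$ and $tp_j$. It also contains $r_j$ for a CG step, and $r_j-t^2p_j$ for a planar step.

We measure the delay of the method by

$$e_j=w_j+N_j(p_j),$$

and we call $j$ *saturated* if $N_j(p_j)\ge\mu_j-1$.

**Lemma 3.5.** Let step $j$ be a CG step, or a planar step such that all the states from $V_j$ to $V_{j+1}$ have $\mu\ge5$. Then $e_{j+1}\ge e_j$. If $j$ is not saturated, then

$$e_{j+1}\ge e_j+\nu_{j+1}-\nu_j.$$

**Proof.** Write $V,p,r,p^+$ for $V_j,p_j,r_j,p_{j+1}$, and let $V'=AV$ be the next state. We show that no raising product of the step lowers $N(p^+)$. Lemma 3.3(i) then gives

$$e_{j+1}\ge w_j+N_V(p^+).\tag{9}$$

*CG step.* Here $\deg p^+=\nu_j+1$. If the raising product lowers $N(p^+)$, then $N_{V'}(p^+)=0$, so $p^+\in\mathcal L_0(V)+\mathbb R\,tf$. By (G), this space contains $p$ and $r$. Comparing degrees gives $p,r\in\mathcal L_0(V)$, contrary to the rule. Thus (9) holds.

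By (G), $N_V(p^+)\ge\max\{N_V(p),N_V(tp)\}$. By (8), this is at least $N_V(p)+1$ when $j$ is not saturated. Both assertions follow.

*Planar step.* Here $\deg p^+=\nu_j+2$ and $N_V(p)=N_V(r)=0$. Also, $\det A\not\equiv0$ by Lemma 3.3(ii).

Suppose that the first raising product lowers $N(p^+)$. Then $N_{V'}(p^+)=1$, so (G) gives $p,\ tp,\ r-t^2p\in\mathcal L_1(V')$. By (8), $N_{V'}(p)=0$ and $N_{V'}(t^2p)=2$. Hence $r=\xi'V'$ with $\deg\xi'=2$. On the other hand, $r=\xi V$ with $\xi$ constant. Uniqueness at $V$ gives $\xi'A=\xi$, and so

$$(\det A)\,\xi'=\xi\operatorname{adj}A.$$

The right side has degree at most one, a contradiction.

Suppose that the second raising product, with state $\hat V$ and first entry $\hat f$, lowers $N(p^+)$. Then $p^+\in\mathcal L_0(\hat V)+\mathbb R\,t\hat f$. By (G) and a comparison of degrees, both $p$ and $tp$ lie in $\mathcal L_0(\hat V)$. This contradicts (8).

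Thus (9) holds. Finally, $p^+=r-(t^2+\gamma t-\beta)p$ has $N_V(p^+)=2$ by uniqueness. Therefore $e_{j+1}\ge e_j+2$. $\square$

If a method needs at most $\rho k+C$ products and $\theta>\rho-1$, then Lemma 3.2 gives, for $D$ large enough,

$$e_j\le w_j+c_j\le\theta\nu_j.\tag{10}$$

**Theorem 3.1.** Let $\rho<2$ and $C\in\mathbb R$. No three-vector method solves all positive-definite systems within $\rho k+C$ products. The same holds for indefinite nonsingular systems.

**Proof.** Suppose otherwise. Choose $\theta\in(0,1)$ and $D$ so that (10) holds and $(1-\theta)D>2$. We check inductively that only CG steps occur, so that Lemma 3.2 applies to either class.

Since $N_j(1)$ is finite, the two entries of $V_j$ are coprime. Hence $\mu_j=\nu_j$, and (10) shows that $j$ is not saturated.

If $N_j(p_j)=N_j(r_j)=0$, then $p_j,r_j$ form a basis of $\mathcal L_0(V_j)$. Thus $1=u_1p_j+u_2r_j$ with $\deg u_i\le c_j<\nu_j-2$, contrary to Lemma 3.4. So the rule selects a CG step.

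Lemma 3.5 now gives $e_j\ge\nu_j-D$. This contradicts (10) once $\nu_j>D/(1-\theta)$. $\square$

### 3.4. Four Vectors

Let $m=4$, so that rows have three entries. At $V_j$, choose a relation $\sigma_j$ of least degree; its entries are coprime. Choose rows $\xi_1,\xi_p,\xi_r$ of degree at most $c_j$ representing $1,p_j,r_j$, and put

$$\Delta_j=\det(\sigma_j,\xi_p,\xi_r).$$

**Lemma 3.6.** Suppose that (10) holds, with $0<\theta<1/2$ and $(1/2-\theta)D\ge8$. Then:

- (i) $\deg\Delta_j\le\mu_j+c_j$ and $\deg\Delta_j+\mu_j+c_j\ge\nu_j-2$; in particular, $\mu_j+c_j\ge\nu_j/2-1$.
- (ii) From $V_0$ on, all states have $\mu\ge5$ and all matrices in (6) have $\det A\not\equiv0$.
- (iii) The sequence $\mu_j+w_j$ is nondecreasing, and $\mu_j-w_j-\nu_j$ is nonincreasing.

**Proof.** Put

$$u_0=\Delta_j,\qquad u_1=\det(\sigma_j,\xi_r,\xi_1),\qquad u_2=\det(\sigma_j,\xi_1,\xi_p).$$

By Cramer's rule, $u_0\xi_1+u_1\xi_p+u_2\xi_r$ is a multiple of $\sigma_j$. Multiplying by $V_j$ gives $u_0+u_1p_j+u_2r_j=0$.

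In each of the three determinants, replace the first column by the product of the matrix with $V_j$. This multiplies the determinant by the first entry of $V_j$, which has degree $\nu_j$. The new column consists of $0$ and two of $1,p_j,r_j$. Expanding along it gives $\deg u_i\le\mu_j+c_j$.

If $u_2\ne0$, then (i) follows from Lemma 3.4. If $u_2=0$, then $\xi_p$ is a combination of the independent rows $\sigma_j,\xi_1$ over $\mathbb R(t)$. Multiplication by $V_j$ shows that the coefficient of $\xi_1$ is $p_j$. Taking cross products,

$$\sigma_j\times\xi_p=p_j(\sigma_j\times\xi_1)\ne0.$$

Thus $\mu_j+c_j\ge\nu_j$, and (i) holds again.

By Lemma 3.3(ii), every state from $V_j$ to $V_{j+1}$ has

$$\mu\ge\mu_{j+1}-w_{j+1}-2\ge(1/2-\theta)\nu_{j+1}-3\ge5,$$

where we used (i) and (10). The same lemma then excludes $\det A\equiv0$, which proves (ii).

Between $V_j$ and $V_{j+1}$, there are $\nu_{j+1}-\nu_j$ raising products and $w_{j+1}-w_j$ idle ones. So (iii) follows from Lemma 3.3(ii)–(iii). $\square$

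**Theorem 3.2.** Let $\rho<3/2$ and $C\in\mathbb R$. No four-vector method solves all indefinite nonsingular systems within $\rho k+C$ products.

**Proof.** Suppose otherwise, and choose $\theta$ and $D$ as in Lemma 3.6.

*Step 1: saturated steps recur.* For every $j$, there is a saturated $i\ge j$ with $\nu_i\le2\nu_j$. Otherwise, by Lemma 3.5, the first $i$ with $\nu_i>2\nu_j$ would satisfy $e_i\ge\nu_i-\nu_j>\nu_i/2$, contrary to (10). Let $s$ be the first saturated step, so that $\nu_s\le2D$.

*Step 2: the least relations have low degree.* Given $j\ge s$, take consecutive saturated steps $i,i'$ with $i\le j<i'$. Saturation gives $e_i\ge\mu_i+w_i-1\geq\mu_i-w_i-1$. By Lemmas 3.5 and 3.6(iii),

$$e_{i'}\ge e_i+\nu_{i'}-\nu_i-2\ge\mu_j-w_j-\nu_j+\nu_{i'}-3.$$

Saturation of $i'$ and Lemma 3.6(iii) also give

$$e_{i'}\ge\mu_{i'}+w_{i'}-1\ge\mu_{j+1}+w_{j+1}-1.$$

Adding these inequalities and using (10), we obtain

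$$\mu_j+(\mu_{j+1}+w_{j+1}-w_j)\le\nu_j+4-(1-2\theta)\nu_{i'}<\nu_j.\tag{11}$$

The term in parentheses on the left is at least $\mu_j$. Hence $\mu_j<\nu_j/2$.

*Step 3: $\deg\Delta_j$ does not increase for $j\ge s$.* First, every relation $\tau$ of $V_j$ with $\mu_j+\deg\tau<\nu_j$ is a polynomial multiple of $\sigma_j$. Indeed, $\sigma_j\times\tau$ is parallel to $V_j$. The entries of $V_j$ are coprime, so this cross product is a polynomial multiple of $V_j^T$. Its degree is less than $\nu_j$, so it vanishes. The assertion follows because the entries of $\sigma_j$ are coprime.

Write $V_{j+1}=GV_j$, where $G$ is the product of the matrices (6); thus $\det G\not\equiv0$. By Lemma 3.3(iii), the relation $\sigma_{j+1}G$ has degree at most $\mu_{j+1}+w_{j+1}-w_j$. By (11),

$$\sigma_{j+1}G=\phi\,\sigma_j$$

for some polynomial $\phi\neq0$. Multiplying by $\operatorname{adj}G$ shows that $\phi$ divides every entry of $(\det G)\sigma_{j+1}$. Therefore $\phi$ divides $\det G$.

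Now $p_{j+1}$ and $r_{j+1}$ can be represented at $V_j$ in two ways. We may multiply their chosen rows at $V_{j+1}$ by $G$, or we may apply the recurrences (4) to $\xi_p,\xi_r$. By (10), all these rows have degree at most

$$\max\{c_{j+1}+w_{j+1},\,c_j\}+2\le\theta\nu_j+3<\nu_j/2.$$

Since $\mu_j<\nu_j/2$, the two representations differ by multiples of $\sigma_j$. The recurrences act with determinant $\beta$, so

$$\Delta_{j+1}\det G=\phi\,\beta\,\Delta_j.$$

As $\phi$ divides $\det G$, we conclude that $\deg\Delta_{j+1}\le\deg\Delta_j$.

*Step 4: contradiction.* We have $\deg\Delta_s\le\mu_s+c_s\le\nu_s\le2D$. For $j\ge s$, Lemma 3.6(i) now gives

$$\nu_j-2\le\deg\Delta_s+\mu_j+c_j\le2D+(1/2+\theta)\nu_j.$$

This fails once $\nu_j>(2D+2)/(1/2-\theta)$. $\square$

The same construction shows that the four products in Table 2 cannot be reduced, even on average, if a CG step is charged one product.

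**Theorem 3.3.** Let $0\le\omega<2$ and $C\in\mathbb R$. No four-vector method solves all indefinite nonsingular systems within $k+\omega k_B+C$ products.

**Proof.** Suppose otherwise, with $C\geq0$. Fix an integer $J>C_1/(1-\omega/2)$ and follow the rule for $J$ steps. At most $(\nu_j-D)/2$ planar steps precede step $j$. Hence (7) gives, for $j\le J$,

$$e_j\le w_j+c_j\le\omega(\nu_j-D)/2+C_1\le2J+C_1.$$

For large $D$, Lemma 3.6 therefore applies with $\theta=1/8$. It yields $\mu_j-1\ge3\nu_j/8-2>c_j$, so no step is saturated. By Lemma 3.5, $e_J\ge\nu_J-D$. Thus $(1-\omega/2)(\nu_J-D)\le C_1$, which is impossible because $\nu_J-D\ge J$. $\square$

## 4. Arbitrary Solutions of the Truncation Test

The bounds above are not caused by insisting on the CG iterate. Let $k^*$ be the least $i$ such that $K_i$ contains a vector satisfying (2). This is the iteration count of MINRES (Ref. 6).

**Theorem 4.1.** Allow a method to return any vector satisfying (2). The least $\rho$ such that $\rho k^*+O(1)$ products always suffice is $2$ for three vectors, on either positive-definite or indefinite nonsingular systems. It is $3/2$ for four vectors on indefinite nonsingular systems.

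**Proof.** The methods of Theorem 2.2 can form the minimum residual vector of $K_{k^*}$, since $h_0,\dots,h_{2k^*}$ determine it. This gives the upper bounds.

The proofs of Theorems 3.1 and 3.2 use the required output only through Lemma 3.2. It suffices to prove that lemma, with $\omega=0$, for the present task.

Let $d^{(i)},r^{(i)}$ run over the CG iterates and residuals up to a given index, starting from $d=0$, $r=1$. Put $S=\sum_i\|r^{(i)}\|^{-2}$. In the orthogonal basis of Lemma 3.1, the residuals equal $1$ at $t=0$, and the other elements vanish there. By the Cauchy–Schwarz inequality, the least residual norm is $S^{-1/2}$. It is attained only at

$$\bar d=S^{-1}\sum_i d^{(i)}/\|r^{(i)}\|^2;\tag{12}$$

compare Ref. 15. As long as all steps have $\beta\ge\beta_0$, we have $S<\sum_{i\ge0}\beta_0^{-i}=\eta^{-2}$, so no vector passes the test.

Use the four continuations of Lemma 3.2, but choose $\beta$ in the stopping step so that $S=\eta^{-2}$ exactly. Then $k^*\in\{\nu+1,\nu+2\}$, and (12) is the only solution of (2) in $K_{k^*}$.

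In each appended step, take $\alpha=1$ and $\beta$ so large that all the coefficients of $r^+/\|r^+\|$ are at most $\epsilon$ in modulus. This is possible because the polynomial $r^+$ does not depend on that step's $\beta$. The state $V$, the number of appended steps, and the inner product on $\mathcal P_{k^*}$ do not depend on $\epsilon$.

Let $y_\epsilon\in\mathcal L_a(V)$ be the output, so that $\|1-ty_\epsilon\|\le\eta$. The component of $1-ty_\epsilon$ orthogonal to $\mathcal P_{k^*}$ has coefficients $O(\epsilon)$. Its component in $\mathcal P_{k^*}$ has norm at most $\eta$ and value $1+O(\epsilon)$ at zero. By compactness and the uniqueness in (12), $y_\epsilon\to\bar d$ coefficientwise as $\epsilon\to0$. Since $\mathcal L_a(V)$ is closed, it contains $\bar d$.

Now let the sums run up to index $\nu$, and put

$$\lambda=1-\eta^2\sum_i\|r^{(i)}\|^{-2}>0,\qquad \hat d=\eta^2\sum_i d^{(i)}/\|r^{(i)}\|^2+\lambda d.$$

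The two shorter continuations give $\bar d=\hat d+\lambda\alpha p$ for $\alpha=1,2$. Hence $\hat d,p\in\mathcal L_a(V)$. Likewise, the two longer ones give $p^+\in\mathcal L_a(V)$, and so $r\in\mathcal L_{a+1}(V)$.

Finally, (4c) implies $\sum_i r^{(i)}/\|r^{(i)}\|^2=p/\|r\|^2$. Therefore

$$1=t\hat d+\eta^2p/\|r\|^2+\lambda r\in\mathcal L_{a+1}(V),$$

which proves (7). $\square$

## 5. Conclusions

For the methods of Definition 2.1, the storage of the two-product planar steps in Table 2 of Ref. 5 can be lowered to five vectors and no further. In the four vectors of the CG, a zero pivot costs four products when ordinary steps cost one, and the best worst-case factor over all methods is $3/2$. In three vectors, the factor is $2$, even for positive-definite matrices.

These are worst-case statements in exact arithmetic. The four-vector lower bounds rely on pivots that vanish exactly, as they must by Theorem 2.1. The methods of Theorem 2.2 store a number of scalars that grows with $k$, and we claim no numerical stability for them or for Table 2. The model excludes randomization, preconditioning, a free copy of $g$, and products accumulated into an occupied register. It remains open whether a fifth vector is also necessary for crossing small nonzero pivots stably, without extra products, in finite precision.

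## References

1. HESTENES, M. R., and STIEFEL, E., *Methods of Conjugate Gradients for Solving Linear Systems*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 409–436, 1952.
2. LUENBERGER, D. G., *Hyperbolic Pairs in the Method of Conjugate Gradients*, SIAM Journal on Applied Mathematics, Vol. 17, pp. 1263–1267, 1969.
3. HESTENES, M. R., *Conjugate Direction Methods in Optimization*, Springer, New York, NY, 1980.
4. FASANO, G., *Planar Conjugate Gradient Algorithm for Large-Scale Unconstrained Optimization, Part 1: Theory*, Journal of Optimization Theory and Applications, Vol. 125, pp. 523–541, 2005.
5. FASANO, G., *Planar Conjugate Gradient Algorithm for Large-Scale Unconstrained Optimization, Part 2: Application*, Journal of Optimization Theory and Applications, Vol. 125, pp. 543–558, 2005.
6. PAIGE, C. C., and SAUNDERS, M. A., *Solution of Sparse Indefinite Systems of Linear Equations*, SIAM Journal on Numerical Analysis, Vol. 12, pp. 617–629, 1975.
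7. FABER, V., and MANTEUFFEL, T., *Necessary and Sufficient Conditions for the Existence of a Conjugate Gradient Method*, SIAM Journal on Numerical Analysis, Vol. 21, pp. 352–362, 1984.
8. NEMIROVSKY, A. S., *Information-Based Complexity of Linear Operator Equations*, Journal of Complexity, Vol. 8, pp. 153–175, 1992.
9. DEREZIŃSKI, M., EPPERLY, E. N., and MEYER, R. A., *The Matrix-Vector Complexity of Ax = b*, arXiv:2602.04842, 2026.
10. MARSDEN, A., SHARAN, V., SIDFORD, A., and VALIANT, G., *Efficient Convex Optimization Requires Superlinear Memory*, Proceedings of the Conference on Learning Theory, 2022.
11. ELANGO, V., RASTELLO, F., POUCHET, L. N., RAMANUJAM, J., and SADAYAPPAN, P., *On Characterizing the Data Movement Complexity of Computational DAGs for Parallel Execution*, arXiv:1404.4767, 2014.
12. FROMMER, A., and SIMONCINI, V., *Matrix Functions*, in Model Order Reduction: Theory, Research Aspects and Applications, Springer, Berlin, Germany, pp. 275–303, 2008.
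13. BEN-OR, M., and CLEVE, R., *Computing Algebraic Formulas Using a Constant Number of Registers*, SIAM Journal on Computing, Vol. 21, pp. 54–58, 1992.
14. FORNEY, G. D., *Minimal Bases of Rational Vector Spaces, with Applications to Multivariable Linear Systems*, SIAM Journal on Control, Vol. 13, pp. 493–520, 1975.
15. CULLUM, J., and GREENBAUM, A., *Relations between Galerkin and Norm-Minimizing Iterative Methods for Solving Linear Systems*, SIAM Journal on Matrix Analysis and Applications, Vol. 17, pp. 223–247, 1996.
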